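# Sharp Dimension-Free Exponents for Maximally Sparse Optimization with Integer Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leahy and Jeffs showed that the global minimizers of $\sum|x_i|^{1/q}$ under linear equations are maximally sparse once $q$ exceeds a bound involving the smallest nonzero entry of any basic solution. That bound can grow with the dimension even when the sparsity and the size of the coefficients are fixed. We give a criterion for arbitrary real linear inequalities which contains their theorem. For integer systems with coefficients at most $\Delta$ in magnitude and a sparsest solution of order $r$, it yields an exponent independent of both the number of variables and the number of constraints. A matching construction shows that the worst-case exponent is
$$\left(\tfrac32+o(1)\right)r^2\log(\sqrt r\,\Delta)$$
as $r\to\infty$, uniformly in $\Delta\ge1$. In the same asymptotic sense we determine the dependence on a larger right-hand side when inequalities are allowed, the exponent needed to guarantee at most $k$ nonzero entries for every $k\ge r$, and the exponent needed to recover all real $r$-sparse vectors from an integer matrix in which any $r+k$ columns are independent.

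## 1. Introduction

We consider the search for a point with the fewest nonzero entries in a polyhedron:
$$\min_x\ f(x)=\#\{i:x_i\ne0\}\quad\text{such that}\quad x\in F=\{x\in R^N: Hx\le b\},\qquad H\in R^{M\times N}.\tag{1}$$
Equations and two-sided tolerances can be written in this form. We assume that $F$ is nonempty and does not contain $0$. We call $f(x)$ the order of $x$ and write $r\ge1$ for the minimum order. The continuous substitute for (1) is the $l_{1/q}$ program
$$\min_x\ g(x)=\sum_{i=1}^N|x_i|^{1/q}\quad\text{such that}\quad x\in F,\qquad q>1.\tag{2}$$
Throughout, $p=1/q$, logarithms are natural, and "minimizer" means global minimizer.

For equality constraints, Leahy and Jeffs [1, Theorem 1] proved that every minimizer of (2) solves (1) when
$$q>q_1=\frac{\log(\Omega/\epsilon)}{\log(1+1/r)},\tag{3}$$
where $\Omega$ and $\epsilon$ are the largest and smallest nonzero magnitudes occurring in basic solutions. They observed that this bound is conservative. For integer data of magnitude at most $\Delta$, Cramer's rule bounds $q_1$ by a quantity of order $rM\log(M\Delta)$, and $q_1$ can indeed grow linearly with $M$. We show that the exponent actually required depends on neither $M$ nor $N$, and we find its worst-case value, including the leading constant.

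Earlier work on the choice of $q$ is of two kinds. The first makes no uniqueness assumption. Fung and Mangasarian [2] proved the existence of a suitable exponent for bounded systems of linear equations and inequalities. Peng, Yue and Li [3] obtained a bound of the form (3) and raised the problem of evaluating the best exponent. Yang, Chen and Xiang [4] obtained such a bound for an $l_1$ constraint on the residual. Both of these bounds depend on the smallest nonzero coordinate among the extreme points of certain polyhedra.

The second kind concerns recovery of a unique sparsest solution, through the null space property of Gribonval and Nielsen [5]. Malioutov, Çetin and Willsky [6] use the ordered entries of null vectors, Chen and Gu [7] use continuity of the null space constant, and Wang, Yue and Peng [8] propose a formula involving $N$ and the eigenvalues of $H^TH$. Sun [9] showed that a restricted isometry constant $\delta_{2r}<1$ suffices, and Zhang and Li [10] found the optimal condition on $\delta_{2r}$. The admissible $p$ is then of order $1-\delta_{2r}$, which for integer matrices can be exponentially small in $r$. We know of no earlier determination of the worst-case exponent in terms of sparsity and coefficient size.

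Our examples build on Håstad's construction of threshold gates with large weights [11], which Alon and Vu [12] developed into ill-conditioned sign matrices. The use of Walsh characters together with subcubes ordered by codimension comes from that work. We interleave many such blocks, which allows every $\Delta\ge1$ and controls the size of each coordinate of the solution.

Section 2 gives the criterion for real data, Section 3 the sharp results for integer data, and Section 4 two applications. The proofs are in the appendices.

## 2. Minimum Order From the Tails of Basic Solutions

A row of $H$ is *active* at $z\in F$ if its constraint holds with equality. We call $z$ *basic* if the submatrix formed by the active rows and the columns in the support of $z$ has independent columns. For equations this is the usual notion. Every minimizer of (2) is basic (Appendix A).

Let $z_{(1)}\ge z_{(2)}\ge\cdots$ be the magnitudes of the entries of $z$, and define the tails
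$$T_j(z)=\sum_{i\ge j}z_{(i)}.$$
The bound (3) treats every entry of a competing solution as though it were as small as $\epsilon$. To rule out a competitor of order greater than $k$, it is enough to control its first $k+1$ tails.

**Theorem 1**

*Let $H$ and $b$ be real, let $k\ge r$, and let $a_1,\dots,a_{k+1}>0$. Suppose that every basic $z$ with $f(z)>k$ satisfies*
$$T_j(z)\ge a_j+\dots+a_{k+1},\qquad 1\le j\le k+1.\tag{4}$$
*If $g(x)<\sum_j a_j^{1/q}$ for some $x\in F$, then every minimizer of (2) has order at most $k$. In particular this holds if $q>1$ and*
$$q>\frac{\log(\Omega_0/G)}{\log((k+1)/r)},\qquad G=(a_1\cdots a_{k+1})^{1/(k+1)},\tag{5}$$
*where $\Omega_0$ is the largest magnitude in any one feasible point of order $r$.*

The choice $k=r$, $a_j=\epsilon$ recovers (3). Other choices avoid $\epsilon$ altogether. For real equations $Hx=b$, let $h$ be the largest Euclidean norm of a column, and let $d_j$ be the least nonzero distance from $b$ to a span of at most $j$ columns. If $z$ is basic and $f(z)\ge j$, then $b$ is not in the span of the columns carrying the $j-1$ largest entries of $z$. Hence $hT_j(z)\ge d_{j-1}$. Since $d_j$ is nonincreasing, we may take $a_j=d_{j-1}/((k+1)h)$, which involves at most $k$ columns at a time.

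As an example, take $M\ge2$ and the equations
$$x_0+2x_1=1,\qquad x_j=2x_{j+1}\quad(1\le j<M).\tag{6}$$
The basic solutions are $(1,0,\dots,0)$ and $(0,2^{-1},\dots,2^{-M})$, so $q_1=M$. Theorem 1 with $k=1$, $a_1=1/2$ and $a_2=1/4$ shows that $q\ge1.45$ suffices for every $M$.

## 3. Exponents for Integer Systems

In this section $H$ has integer entries of magnitude at most $\Delta$, where $\Delta\ge1$ is an integer.

For $\kappa>1$, let $\theta(\kappa)$ be the positive root of
$$\int_0^\kappa e^{-\theta(1+s)}\,ds=1,\qquad\text{that is,}\qquad \theta e^\theta=1-e^{-\kappa\theta}.\tag{7}$$
The integral decreases from $\kappa$ to $0$ as $\theta$ increases, and it increases with $\kappa$. Thus $\theta(\kappa)$ is well defined and increasing. From (7),
$$\theta(\kappa)\sim\tfrac23(\kappa-1)\quad(\kappa\downarrow1),\qquad \theta(\kappa)\uparrow\omega=0.567\ldots\quad(\kappa\to\infty),$$
where $\omega e^\omega=1$.

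| $\kappa$ | 1.1 | 1.5 | 2 | 3 | $\infty$ |
|---|---|---|---|---|---|
| $1/\theta(\kappa)$ | 16.2 | 4.26 | 2.80 | 2.12 | 1.76 |

Table 1: The constant governing the trade-off between exponent and order.

### 3.1. Sufficient Exponents

For $k\ge r$ put
$$\Lambda_k=2\Delta\sqrt{r+k},\qquad q_k^*=\frac{(r+1)\log\Lambda_k}{\theta((k+1)/r)}.$$
The following statements hold for all $M$ and $N$.

**Theorem 2A**

*Let $b$ have integer entries of magnitude at most $\Gamma$, and let (1) have minimum order $r$. Every minimizer of (2) has order $r$ if*
$$q\ge\tfrac32(r+1)^2\log\Lambda_r+(r+1)\log\Gamma.$$

**Theorem 2B**

*Let $b$ have integer entries of magnitude at most $\Delta$, let (1) have minimum order $r$, and let $k\ge r$. Every minimizer of (2) has order at most $k$ if $q\ge q_k^*$.*

**Theorem 2C**

*Let $k\ge r\ge1$, and suppose that no set of $r+k$ or fewer columns of $H$ is dependent. If $q\ge q_k^*$, then every real vector $x$ of order at most $r$ is the unique minimizer of $g$ on $\{x':Hx'=Hx\}$.*

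Theorem 2C places no restriction on the right-hand side. For $k=r$, its hypothesis on the columns is necessary for any method to recover all $r$-sparse vectors.

### 3.2. Sharpness of the Exponents

Minimum order need not persist as $q$ increases [3, Example 1], so we define the thresholds as follows. Let $Q_A(r,\Delta,\Gamma)$ be the infimum of those $q_0\ge1$ such that the conclusion of Theorem 2A holds for every $q>q_0$ and for all data, of any dimensions, satisfying its hypotheses. Define $Q_B(r,k,\Delta)$ and $Q_C(r,k,\Delta)$ in the same way from Theorems 2B and 2C.

**Theorem 3**

*Put $L=\log(\sqrt r\,\Delta)$.*

*(i) As $r\to\infty$, uniformly in the integers $\Delta,\Gamma\ge1$,*
$$Q_A=(1+o(1))\left(\tfrac32r^2L+r\log\Gamma\right).$$

*(ii) As $r\to\infty$, uniformly in the integers $\Delta\ge1$ and $k\ge r$, both $Q_B$ and $Q_C$ equal*
$$(1+o(1))\,\frac{rL}{\theta((k+1)/r)}.$$

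*(iii) For all $k\ge r\ge2$ and $\Delta\ge3$, both $Q_B$ and $Q_C$ are at least*
$$\frac{(r-1)\log(\Delta-1)}{\theta((k+1)/r)}.$$

*The lower bounds in (ii) and (iii), and in (i) when $\Gamma\le\Delta$, already hold for systems of equations whose right-hand side is a unit vector.*

For $\Gamma>\Delta$, our example for (i) uses two inequalities in addition to equations. Part (iii) shows that for fixed $r\ge2$ and $k$, the value $q_k^*$ is within a factor $(r+1)/(r-1)+o(1)$ of the best possible as $\Delta\to\infty$.

For $\Gamma\le\Delta$ and large $r$, the results identify two scales. Exact minimum order requires $q$ of size $\frac32r^2L$ in the worst case, which is $\frac34r^2\log r$ for coefficients in $\{0,\pm1\}$. Order proportional to $r$ requires only $q$ of size $rL$, and there is a transition at $rL/\omega$. Fix $\eta>0$ and let $r$ be large. If $q\ge(1+\eta)rL/\omega$, every minimizer has order at most $C_\eta r$, where $C_\eta$ depends only on $\eta$. If $1<q\le(1-\eta)rL/\omega$, the examples of Appendix C have minimizers of arbitrarily large order with $r$ and $\Delta$ held fixed.

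## 4. Applications

### 4.1. Array Thinning

In the beamformer design of [1], the variables are the weights at candidate element positions, and linear constraints bound the response in sampled directions. Suppose that, after a common scaling, the response coefficients and the upper and lower bounds are stored as integers of magnitude at most $2^w$. If the stored specification has minimum order $r$, Theorem 2A shows that an exponent of order $r^2(w+\log r)$ suffices. This guarantee is unaffected by the number of candidate positions and the number of directions.

### 4.2. Explicit Measurement Matrices

Let $M\le N$, and choose a prime $P$ with $N<P\le2N$. Let $H_{ij}$ be the residue of $j^{i-1}$ modulo $P$ of least magnitude. This is a standard construction in integer sparse recovery; see [14]. Every $M\times M$ minor is nonzero modulo $P$, and we may take $\Delta=N$.

Jensen's inequality in (7) gives $\theta(\kappa)\ge2\log\kappa/(\kappa+2)$. Theorem 2C therefore guarantees recovery of every real $r$-sparse vector in each of the cases
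$$M=2r,\quad q\ge\tfrac32(r+1)^2\log(2N\sqrt{2r});\qquad\qquad M=3r,\quad q\ge3(r+1)\log(2N\sqrt{3r}).$$

## 5. Conclusions

For integer data, the worst-case exponent at which $l_{1/q}$ optimization becomes maximally sparse is determined asymptotically by the minimum order and the size of the coefficients. The dimensions of the system play no part. The sharp constants are worst-case statements, and a particular system may admit a much smaller exponent. The results concern global minimizers, whose computation is NP-hard in general [15]. We have not determined whether the term $r\log\Gamma$ is sharp for equations alone.

## 7. Appendix A

**Theorem 1, Proof:**

Step 1 is the concavity argument of [1], and step 3 is a form of the Tomić–Weyl majorization inequality [13].

1) *Minimizers exist and are basic.* The function $g$ is continuous and coercive, so it attains its minimum on $F$. If $z\in F$ is not basic, there is a vector $d\ne0$, supported in the support of $z$, which is annihilated by all active rows. For small $t>0$ the points $z\pm td$ are feasible and have the same signs as $z$. Strict concavity gives $g(z+td)+g(z-td)<2g(z)$, so $z$ is not a minimizer.

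2) *Some point of order $r$ is basic.* Apply step 1 to the system restricted to the columns in the support of a point of order $r$. The resulting minimizer has that same support, because $r$ is minimal, and it is basic.

3) Let $u_1\ge\dots\ge u_n>0$ and $a_1,\dots,a_K\ge0$, with $K\le n$. We claim that
$$\sum_{i=j}^n u_i\ge\sum_{i=j}^K a_i\quad(1\le j\le K)\qquad\text{implies}\qquad\sum_i u_i^p\ge\sum_i a_i^p.\tag{8}$$
Put $a_i=0$ for $i>K$, and put $\gamma_0=0$ and $\gamma_i=pu_i^{p-1}$. The sequence $\gamma_i$ is nondecreasing. Concavity and summation by parts give
$$\sum_i(u_i^p-a_i^p)\ge\sum_i\gamma_i(u_i-a_i)=\sum_j(\gamma_j-\gamma_{j-1})\sum_{i\ge j}(u_i-a_i)\ge0.$$

4) Suppose a minimizer $z$ has $f(z)>k$. It is basic, so (4) and (8) give $g(z)\ge\sum_j a_j^p>g(x)$, a contradiction.

5) Under (5), the arithmetic-geometric mean inequality gives
$$\sum_j a_j^p\ge(k+1)G^p>r\Omega_0^p.$$
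The last quantity bounds the cost of the chosen point of order $r$. **Q.E.D.**

## 8. Appendix B

**Theorems 2A and 2B, Proof:**

Write $K=k+1$, $\kappa=K/r$ and $\Lambda=\Lambda_k$, taking $k=r$ for Theorem 2A. By Hadamard's inequality, a $j\times j$ matrix with entries at most $\Delta$ in magnitude has determinant at most $(\sqrt j\Delta)^j$ in magnitude. Also,
$$(\sqrt j\,\Delta)^{-j}\ge2\Lambda^{-j}\ge\sum_{i\ge j}\Lambda^{-i},\qquad1\le j\le r+k.\tag{9}$$

1) Take a basic point of order $r$. Its nonzero entries solve a nonsingular $r\times r$ integer system chosen from the active rows. By Cramer's rule its largest magnitude satisfies
$$\Omega_0\le r^{r/2}\Delta^{r-1}\Gamma.$$
Thus $\Omega_0\le\Lambda^r\Gamma$, and $\Omega_0\le\Lambda^r$ when $\Gamma\le\Delta$.

2) Let $z$ be basic with $f(z)\ge j$, and number its nonzero entries in decreasing order of magnitude. The active rows give $\sum_i z_iA_i=c$, where the columns $A_i$ are independent and $c$ is an integer vector. Since $z_j\ne0$, the vectors $A_1,\dots,A_{j-1},c$ are independent. Restrict them to $j$ rows on which their determinant is nonzero. On these rows,
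$$1\le|\det(A_1,\dots,A_{j-1},c)|=\Big|\sum_{i\ge j}z_i\det(A_1,\dots,A_{j-1},A_i)\Big|\le(\sqrt j\,\Delta)^jT_j(z).$$
By (9), condition (4) holds with $a_j=\Lambda^{-j}$.

3) For $k=r$ we have $G=\Lambda^{-(r+2)/2}$, so
$$\log(\Omega_0/G)\le\left(\tfrac32r+1\right)\log\Lambda+\log\Gamma.$$
Since $\log(1+1/r)>1/(r+1)$, the hypothesis of Theorem 2A implies (5). This proves Theorem 2A.

4) If $q\ge q_k^*$, then $p(r+1)\log\Lambda\le\theta(\kappa)$. Therefore
$$\sum_{j=1}^K\Lambda^{-p(r+j)}>\int_0^K\Lambda^{-p(r+1+u)}du\ge r\int_0^\kappa e^{-p(r+1)(1+s)\log\Lambda}ds\ge r.\tag{10}$$
Under the hypotheses of Theorem 2B this gives $\sum_j a_j^p>r\Lambda^{pr}\ge r\Omega_0^p$, and Theorem 1 applies. **Q.E.D.**

**Theorem 2C, Proof:**

1) Let $v\ne0$ satisfy $Hv=0$. Then $f(v)\ge r+K$. Number the entries of $v$ in decreasing order of magnitude, and let $h_i$ be the corresponding columns.

2) Let $r\le l\le r+k$. The columns $h_1,\dots,h_l$ are independent, so their determinant on some $l$ rows is a nonzero integer. On those rows,
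$$v_1\det(h_1,\dots,h_l)=-\sum_{i>l}v_i\det(h_i,h_2,\dots,h_l).$$
Hence $T_{l+1}(v)\ge|v_1|(\sqrt l\,\Delta)^{-l}$.

3) By (9), we may apply (8) with $u_j=|v_{r+j}|$ and $a_j=|v_1|\Lambda^{-(r+j-1)}$ for $1\le j\le K$, where the sequence $u_j$ runs through all remaining nonzero entries. Together with (10), this gives
$$\sum_{i>r}|v_i|^p\ge|v_1|^p\sum_{j=1}^K\Lambda^{-p(r+j-1)}>r|v_1|^p\ge\sum_{i\le r}|v_i|^p.$$

4) This is the null space property [5]. If $x$ has support $S$ with $|S|\le r$, then
$$g(x+v)\ge g(x)-\sum_{i\in S}|v_i|^p+\sum_{i\notin S}|v_i|^p>g(x).$$
**Q.E.D.**

## 9. Appendix C

We first construct homogeneous systems whose solutions have prescribed magnitudes.

**Lemma**

*Let $r$ be sufficiently large, and let $n$ be a power of two with $r/(2\log r)<n\le r/\log r$. For any integers $\Delta\ge1$ and $K\ge r$, put $\rho=\sqrt n\,\Delta$. The following systems exist, with integer coefficients of magnitude at most $\Delta$.*

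*(a) A system of $r-1$ homogeneous equations in $R^r$ whose solutions are the multiples of a vector $x^*$, where $|x_i^*|\ge\rho^{r-2n}$ for all $i$.*

*(b) A system of $K-1$ homogeneous equations in $R^K$ whose solutions are the multiples of a vector $z^*$, where $0<|z_j^*|\le\rho^{4n-j}$ for all $j$.*

*Moreover, there are linear forms $\varphi$ and $\psi$, with coefficients in $\{0,\pm1\}$, such that $\varphi(x^*)=\psi(z^*)=1$.*

**Proof:**

1) *Blocks.* Write $n=2^m$, where $m\ge2$. List the subsets $\alpha_1,\dots,\alpha_n$ of $\{1,\dots,m\}$ in nondecreasing order of size. A block consists of $n$ variables $w(\xi)$, indexed by $\xi\in\{-1,1\}^m$. Define
$$y_i=\sum_\xi w(\xi)\prod_{l\in\alpha_i}\xi_l,\qquad c_i=\sum_{\xi:\ \xi_l=1\ \text{for all}\ l\in\alpha_i}w(\xi).$$
Orthogonality of the characters gives
$$w(\xi)=\frac1n\sum_i y_i\prod_{l\in\alpha_i}\xi_l.\tag{11}$$
Expanding the indicator $\prod_{l\in\alpha_i}(1+\xi_l)/2$ gives
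$$y_i=2^{|\alpha_i|}c_i-\sum_{\alpha_j\subsetneq\alpha_i}y_j.\tag{12}$$
Every index $j$ in the last sum is less than $i$.

2) *Schedules.* Take $s\ge2$ blocks. A schedule visits one block at each time $t=1,\dots,sn$. It visits every block $n$ times and never visits the same block twice in succession. If time $t$ is the $i$-th visit to a block, let $Y_t$ and $C_t$ be the forms $y_i$ and $c_i$ of that block, and put $\mu_t=2^{|\alpha_i|}\Delta$. Impose the equations
$$C_t=\sigma_t\Delta Y_{t-1},\qquad2\le t\le sn,\tag{13}$$
with signs $\sigma_t$ to be chosen. The two sides involve different blocks, so all coefficients have magnitude at most $\Delta$. The average size of $\alpha_i$ is $m/2$, so the product of $\mu_t$ over the visits to one block is $\rho^n$.

3) *Growth.* By (11), the $Y_t$ are linear coordinates for the $sn$ variables. By (12), equation (13) is equivalent to
$$Y_t=\sigma_t\mu_tY_{t-1}-R_t,$$
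where $R_t$ is a sum of earlier coordinates. The solutions therefore form a line, parametrized by $Y_1$. Set $Y_1=1$ and choose the signs successively so that the two terms on the right do not have opposite signs. Then every nonzero solution satisfies
$$|Y_t|\ge\mu_t|Y_{t-1}|>0,\qquad2\le t\le sn.\tag{14}$$
In particular, $|Y_t|$ is nondecreasing.

4) *Size of the variables.* Within one block, (14) gives $|y_i|\ge2^{|\alpha_i|}|y_{i-1}|$ for $i\ge2$. Each of these ratios is at least $2$, and the last is at least $4$. Hence $\sum_{i<n}|y_i|\le|y_n|/2$. By (11),
$$\frac{|y_n|}{2n}\le|w(\xi)|\le|y_n|\qquad\text{for every }\xi.\tag{15}$$

5) *Part (a).* Take $s=\lfloor r/n\rfloor$ blocks and visit them cyclically. Let $\varphi=Y_1$, and normalize the solution by $Y_1=1$. The last $s$ times are the final visits to the blocks, and each has $\mu_t=n\Delta$. By (14), every block has
$$|y_n|\ge\prod_{t=2}^{sn-s}\mu_t=\frac{\rho^{sn}}{\Delta(n\Delta)^s}\ge\rho^{sn-2s-1}.$$
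Since $2n\le\rho^3$, (15) shows that every variable has magnitude at least $\rho^{sn-2s-4}$. We have $sn>r-n$, and $2s+4\le n$ for large $r$. Thus this lower bound is at least $\rho^{r-2n}$. Add $r-sn$ variables, each set equal to an existing variable by one equation.

6) *Part (b).* Take $J=\lfloor K/(2n)\rfloor$ pairs of blocks. Alternate between the blocks of the first pair for $2n$ times, then between those of the second pair, and so on. Let $\psi=Y_{2nJ}$, and normalize the solution by $Y_{2nJ}=1$. By (14),
$$|Y_{2ni}|\le\rho^{-2n(J-i)}.$$
By (15), the variables in pair $i$ are nonzero and obey the same bound. List them from pair $J$ down to pair $1$. Append $K-2nJ<2n$ variables, each set equal to a variable in pair $1$, and count these as belonging to that pair. If the $j$-th variable belongs to pair $i$, then $j\le2n(J-i)+4n$. Hence $|z_j^*|\le\rho^{4n-j}$. **Q.E.D.**

**Theorem 3, Proof:**

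Write $K=k+1$ and $\kappa=K/r$. The parameters of the Lemma satisfy $n=o(r)$ and $\log\rho=(1-o(1))L$, uniformly in $\Delta$. Indeed, $L-\log\rho\le\frac12\log(2\log r)$, while $L\ge\frac12\log r$.

1) *Upper bounds.* Theorem 2A gives the upper bound in (i), because $\log\Lambda_r=L+O(1)$. For (ii), let $k_0=\min\{k,\lceil r\log r\rceil\}$. Both $Q_B$ and $Q_C$ are nonincreasing in $k$, so both are at most $q_{k_0}^*$. We have $\log\Lambda_{k_0}=(1+o(1))L$. The numbers $\theta((k_0+1)/r)$ and $\theta(\kappa)$ are either equal or both lie between $\theta(\log r)$ and $\omega$. Their ratio therefore tends to $1$ uniformly, which gives the upper bound in (ii).

2) *A system with two basic solutions.* On variables $(x,z)\in R^r\times R^K$, impose the two systems of the Lemma together with
$$\varphi(x)+\psi(z)=1.\tag{16}$$
The feasible set is $\{(\lambda x^*,(1-\lambda)z^*):\lambda\in R\}$. The null space is spanned by $(x^*,-z^*)$, which has no zero entry. Thus no $r+k$ columns are dependent, and the only basic solutions are $(x^*,0)$ and $(0,z^*)$. Their orders are $r$ and $k+1$. Whenever $g(z^*)<g(x^*)$, the unique minimizer is $(0,z^*)$, and the conclusions of Theorems 2B and 2C both fail.

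3) *Comparison of costs.* Suppose that, for some $X>0$, $D>1$ and $0<R\le r$,
$$|x_i^*|\ge X\quad\text{for all }i,\qquad|z_j^*|\le XD^{-(R+j)}\quad\text{for all }j.$$
If $1<q\le R\log D/\theta(\kappa)$, then
$$\frac{g(z^*)}{X^p}<\int_0^KD^{-p(R+u)}du\le r\int_0^\kappa e^{-pR(1+s)\log D}ds\le r\le\frac{g(x^*)}{X^p}.$$

4) *Part (ii).* The Lemma permits $X=\rho^{r-2n}$, $D=\rho$ and $R=r-6n$. Therefore
$$Q_B,\ Q_C\ge\frac{(r-6n)\log\rho}{\theta(\kappa)}=(1-o(1))\frac{rL}{\theta(\kappa)},$$
uniformly in $k$ and $\Delta$. For $k=r$ the right side is $(\frac32-o(1))r^2L$. The same equations thus give the lower bound in (i) when $\Gamma\le\Delta$, since then $r\log\Gamma\le rL$.

5) *Part (iii).* Put $D=\Delta-1$, and replace the systems of the Lemma as follows. Define $y_i=x_i-x_r$ for $i<r$, and $y_r=x_r$. Impose
$$y_{i+1}=Dy_i\quad(1\le i<r),\qquad z_j=Dz_{j+1}\quad(1\le j<K),$$
and take $\varphi=y_1$ and $\psi=Dz_1$. All coefficients in the variables $x,z$ have magnitude at most $\Delta$. The normalized solutions are
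$$x_r^*=D^{r-1},\qquad x_i^*=D^{r-1}+D^{i-1}\quad(i<r),\qquad z_j^*=D^{-j}.$$
Steps 2 and 3 apply with $X=D^{r-1}$ and $R=r-1$, proving (iii).

6) *Part (i) for general $\Gamma$.* Use the Lemma with $K=r$, add a scalar variable $\zeta$, and replace (16) by
$$\varphi(x)+\zeta\ge\Gamma,\qquad\varphi(x)+\psi(z)\ge1.$$
The feasible points are $(\lambda x^*,\nu z^*,\zeta)$ with $\lambda+\zeta\ge\Gamma$ and $\lambda+\nu\ge1$. If $\lambda=0$, the order is $r+1$. If $\lambda\ne0$, the order is at least $r$, with equality exactly when $\nu=\zeta=0$, which forces $\lambda\ge\Gamma$. So the minimum order is $r$, and every point of that order costs at least $rW$, where
$$W=\Gamma^p\rho^{p(r-2n)}.$$
On the other hand, the feasible point $(0,z^*,\Gamma)$ costs at most
$$W\Big(1+\sum_{j=1}^re^{-p\ell_j}\Big),\qquad\ell_j=(r-6n+j)\log\rho+\log\Gamma.\tag{17}$$

7) Let $\bar\ell$ be the mean of the $\ell_j$. They form a positive arithmetic progression, so $\ell_j<2\bar\ell$. Put $p_0=1/((r-2)\bar\ell)$. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives, for $p\ge p_0$ and $r>4$,
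$$\frac1r\sum_je^{-p\ell_j}\le1-p_0\bar\ell+(p_0\bar\ell)^2=1-\frac{r-3}{(r-2)^2}<1-\frac1r.$$
The cost (17) is then less than $rW$, so no minimizer has order $r$. Consequently
$$Q_A\ge(r-2)\bar\ell\ge(r-2)\left[\left(\tfrac32r-6n\right)\log\rho+\log\Gamma\right]=(1-o(1))\left(\tfrac32r^2L+r\log\Gamma\right),$$
uniformly in $\Delta$ and $\Gamma$. **Q.E.D.**

The matrix in step 5 with $k=r$ also justifies the remark on restricted isometry in Section 1. Setting the last entry of its null vector to zero leaves a $2r$-sparse vector of norm at least $D^{r-1}$ whose image has norm $D^{-r}$. Every column has norm at least $1$. Thus every scalar multiple of this matrix has $1-\delta_{2r}\le2D^{-(4r-2)}$, whereas Theorem 2C admits $p$ of order $1/(r^2\log(r\Delta))$.
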